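# A Sampling Theorem for Dynamic Constrained Optimization in Continuous Time

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how accurately the solution of a time-varying convex program can be tracked, at all times, when the program is seen only through local measurements. The objective is strongly convex, Slater's condition holds uniformly, and the data have $k\ge3$ bounded derivatives. No other nondegeneracy is assumed. Given any limit on how densely measurements may be taken, and any sensing range, we define an explicit resolution $H$. For small $H$, the best worst-case optimality gap of a deterministic, always feasible tracker is of order $H^k$. With at most one measurement per time $h$, this gap is of order $h^{k/2}$ if measurements are taken at the tracker's position, and $h^{2k/3}$ if they may be taken anywhere. It is of order $h^k$ if the same average rate may be spent in long bursts. After a start-up phase, the optimal order is attained by a prediction-correction interior point method that, in fixed dimension, takes $O(\log(1/H))$ Newton steps per measurement. With unlimited range, function values delayed by $H$ and corrupted by errors of size $H^k$ suffice, and both tolerances are sharp in order.

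## I. Introduction

An agent that follows the solution of a moving constrained program must be feasible and nearly optimal at every instant. Fazlyab, Paternain, Preciado and Ribeiro [1], [2] showed that a Newton flow on a logarithmic barrier, with a prediction term, drives the tracking error to zero for strongly convex programs under Slater's condition. Their flow reads exact derivatives of the data, including time derivatives, continuously. A real agent takes finitely many local measurements per second, and these may be late or inexact. We ask what accuracy a given sensor permits, and whether an interior point method can reach it.

Existing answers need more regularity than [1] does. With sampling period $h$, errors of order $h^2$ and $h^4$ at the sampling instants are known for unconstrained problems [3]. Order $h^2$ is known for a fixed feasible set [4], and order $h^4$ for strongly regular variational inequalities [5]. Moving constraints are admitted in [6] under an overlap condition on consecutive problems. Extrapolation gives arbitrarily high order for unconstrained problems with a smooth optimal trajectory [7]. Self-triggered sampling for unconstrained problems is studied in [8], and lower bounds for first-order methods appear in [9].

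Under Slater's condition alone, the optimizer has kinks and need not be Lipschitz in the parameters [10], [11]. It can cross long stretches of a constraint boundary in a very short time. We know of no earlier matching upper and lower bounds in this setting.

This paper gives a condition on the sensor that is necessary and sufficient, up to constants, for tracking with a prescribed gap (Section II and Theorem 1). It covers every sampling budget, every sensing range and every order of smoothness $k\ge3$. Three consequences stand out.

1. Any method that evaluates derivatives at its own position on a fixed clock loses at least half of the order $k$.
2. Measuring ahead along the predicted trajectory raises the order to exactly $2k/3$ at the same peak rate. Only bursts recover the order $k$.
3. With unlimited range, derivative measurements do not improve the order. Delayed and inexact function values do as well (Theorem 2).

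The upper bounds come from a sampled version of the flow in [1] (Section III). The lower bounds come from one family of programs in three variables (Section IV).

Several tools are adapted from elsewhere. Replacing smooth data by polynomials on small boxes follows Yomdin [12]. Choosing Taylor steps according to nearby complex singularities is classical [13], [14], and our growth estimate for algebraic functions is of the kind studied in [15]. The lower bounds hide a perturbation from the algorithm as in [16], using nearly parallel constraints as in Robinson's example [10].

*Notation and Preliminaries.* We write $|\cdot|$ for Euclidean and operator norms and $\mathcal B(q,r)$ for a closed ball. The symbol $\nabla$ refers to $x$, and $\mathrm D^j$ is the $j$th derivative in $(x,t)$. Logarithms are natural.

## II. Problem statement

For $t\ge0$, consider the feasible program

$$
x^\star(t):=\arg\min_{x\in\mathbb R^n} f_0(x,t)\quad\text{s.t.}\quad f_i(x,t)\le0,\quad i=1,\dots,p, \tag{1}
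$$

with optimal value $V(t)$. The *gap* of $x$ at time $t$ is $f_0(x,t)-V(t)$. Fix an integer $k\ge3$ and positive constants $m,L,\sigma$.

**Assumption 1.** Each $f_i$ is of class $C^k$ and convex in $x$, and $\nabla^2f_0\succeq mI$.

**Assumption 2.** There is a convex set $X$ containing every ball $\mathcal B(x^\star(t),1)$ such that $|\mathrm D^jf_i|\le L$ on $X\times[0,\infty)$ for $0\le j\le k$ and $0\le i\le p$.

**Assumption 3.** For each $t$ there is $x^\dagger(t)\in\mathcal B(x^\star(t),1)$ with $f_i(x^\dagger(t),t)\le-\sigma$ for $i\ge1$.

These are uniform and smoother versions of the hypotheses of [1]. Multipliers need not be unique, and the active set may change infinitely often. Every feasible $x$ satisfies

$$
\tfrac m2|x-x^\star(t)|^2\le f_0(x,t)-V(t). \tag{2}
$$

A *query* at a point $q$ and time $s$ returns the derivatives of $f_0,\dots,f_p$ at $(q,s)$ of orders $0$ to $k-1$. A *tracker* is a deterministic rule that chooses its queries and its position $x(t)$ from the answers received so far. It knows the constants above.

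We study the steady state, so start-up is free: the tracker may inspect the data and their derivatives at time $0$ without limit. Arithmetic is exact and takes no time, but we count Newton steps. The tracker's speed is not restricted.

A sensor is described by a *budget* $(b_\nu)_{\nu\ge1}$ and a *range* $R\in[0,\infty]$. The query times $0<s_1\le s_2\le\cdots$ and the query points $q_j$ must satisfy

$$
s_{j+\nu}-s_j\ge b_\nu,\qquad |q_j-x(s_j)|\le R\qquad\text{for all }j,\nu. \tag{3}
$$

A minimum spacing $h$ corresponds to $b_\nu=\nu h$. An average rate $1/h$ with bursts of $\beta$ extra queries corresponds to $b_\nu=h\max\{\nu-\beta,0\}$.

We say that the sensor *resolves* $H>0$ if

$$
b_\nu\le T_H(\nu):=\nu H\,\min\big\{1,\ \nu H+\min\{R,\sqrt H\}\big\}\qquad\text{for all }\nu\ge1. \tag{4}
$$

For $A\ge1$ we have $T_{AH}\ge A\,T_H$. Hence the resolved values form a half-line, whose infimum we call the *resolution*.

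To interpret (4), note that one query determines the data to accuracy $H^k$ on a space-time box of side $H$. The optimizer can cross $\nu$ such boxes in time of order $\min\{\nu H,(\nu H)^2\}$. The tracker can measure ahead of it for a time of order $\min\{R^2,H\}$. Beyond that, the location is out of reach or the measurement is stale.

## III. Sampled-Data Interior Point Method

We first bound the motion of the optimizer and introduce local models of the data. We then integrate the barrier flow of these models, and finally schedule the queries.

### A. Motion of the optimizer and local models

Let $\ell(s,t)$ be the length of the curve $x^\star$ on $[s,t]$.

**Lemma 1.** *There is $C_0=C_0(m,L,\sigma)\ge1$ such that $\ell(s,t)\le C_0(\sqrt{t-s}+t-s)$.*

*Proof.* See Appendix A. ∎

Polynomials $g_0,\dots,g_p$ in $(x,t)$ form an *$\varepsilon$-model* on a set $Q$ if, on $Q$,

$$
f_i\le g_i\le f_i+\varepsilon,\qquad \nabla^2g_i\succeq\nabla^2f_i\qquad(0\le i\le p).
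$$

Convex combinations of $\varepsilon$-models, with weights polynomial in time, are $\varepsilon$-models.

Suppose that polynomials $P_i$ satisfy $|P_i-f_i|\le\omega$ and $|\nabla^2(P_i-f_i)|\le\omega/\rho^2$ on a set $Q\subset\mathcal B(q,5\rho)\times\mathbb R$. Then

$$
g_i=P_i+\omega\Big(1+\frac{|x-q|^2}{2\rho^2}\Big) \tag{5}
$$

is a $15\omega$-model on $Q$. Given an $\varepsilon$-model, put $\mu=\varepsilon/p$ and define the barrier function

$$
\Phi(x,t)=g_0(x,t)-\mu\sum_{i=1}^p\log(-g_i(x,t)).
$$

**Lemma 2.** *Let $C_1=2+2L/\sigma$ and $c_1=\min\{\sigma/2,\ m/(128C_1)\}$. Suppose that $\rho\le1$, $\varepsilon\le c_1\rho^2$, and $g$ is an $\varepsilon$-model on $\mathcal B(x^\star(t),\rho)\times\{t\}$. Then $\Phi(\cdot,t)$ has a unique minimizer $\xi$ in this ball. With $\lambda_i=-\mu/g_i(\xi,t)$,*

$$
f_0(\xi,t)-V(t)\le C_1\varepsilon,\qquad|\xi-x^\star(t)|\le\rho/8,\qquad\sum_i\lambda_i\le C_1 .
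$$

*Proof.* See Appendix B. ∎

We call $z(t)=(\xi,\lambda)$ the *center*. It is a zero of the polynomial map

$$
G(x,\lambda,t)=\Big(\nabla g_0+\sum_i\lambda_i\nabla g_i,\ \ \lambda_1g_1+\mu,\ \dots,\ \lambda_pg_p+\mu\Big). \tag{6}
$$

### B. Prediction-correction steps

Fix a horizon $T$, an order $r$ and a tolerance $\eta$. From a point $y_0$ at time $t_0$ and a trial length $\tau$, compute the Taylor polynomial $\hat y(\alpha)$ of degree $r$ of the solution of

$$
G(y(\alpha),t_0+\alpha\tau)=(1-\alpha)\,G(y_0,t_0),\qquad y(0)=y_0. \tag{7}
$$

In the variable $t=t_0+\alpha\tau$, equation (7) reads

$$
\dot y=-G_z^{-1}\big(G/(t_0+\tau-t)+G_t\big).
$$

This is the flow of [1] in primal-dual form, with a gain that removes the residual by the end of the step.

Accept $\tau$ if the norms of the coefficients of the polynomial

$$
\mathcal R(\alpha)=G(\hat y(\alpha),t_0+\alpha\tau)-(1-\alpha)G(y_0,t_0)
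$$

sum to at most $\eta$. Try $\tau=T-t_0$ first, and halve it until it is accepted. Output $\hat y((t-t_0)/\tau)$ on $[t_0,t_0+\tau]$, and repeat from the endpoint.

All coefficients of all trials come from linear systems with the single matrix $G_z(y_0,t_0)$. We call this whole operation one *Newton step*.

**Lemma 3.** *For all $N,d$ there is $a\ge3$ with the following property. Let $B\ge2$, $\eta=B^{-a}$ and $r=\lceil8\log(1/\eta)\rceil$. Let $G:\mathbb R^N\times\mathbb R\to\mathbb R^N$ be polynomial, of degree at most $d$, with coefficients bounded by $B$. Let $0<b\le T\le1$, and let $z:[0,b]\to\mathbb R^N$ be continuous with*

$$
G(z(t),t)=0,\qquad|z(t)|\le B,\qquad|G_z(z(t),t)^{-1}|\le B.
$$

*Call $y$ close at time $t$ if $|G(y,t)|\le\eta$ and $|y-z(t)|\le2B\eta$. If the iteration starts at time $0$ from a close point, its output is close throughout $[0,b]$. It reaches time $b$ in $O(\log B)$ Newton steps, each with $O(\log B)$ trials. The constants depend only on $N$ and $d$.*

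*Proof.* See Appendix C. ∎

### C. Tracking in stages

Fix $0<H\le\rho\le1/8$ and $\varepsilon\le c_1\rho^2$, and put $\delta=H(\rho/8C_0)^2$. Stage $j$ begins at time $t_j$ at the point $q_j=x(t_j)$. It is supplied with an $\varepsilon$-model $g^j$, of degree at most a fixed $d_0$, on

$$
Q_j=\mathcal B(q_j,3\rho)\times[t_j,t_j+2H].
$$

The stage applies the iteration of Section III-B in two phases, and $x(t)$ is the primal part of the output.

1. On $[t_j,t_j+\delta]$, it uses the model $g^{j-1}+\frac{t-t_j}{\delta}(g^j-g^{j-1})$.
2. It then uses $g^j$, with horizon $t_j+H$.

The stage ends at time $t_j+H$ or at the first time when $|x(t)-q_j|=\rho$, whichever comes first. The latter time is a root of an explicit univariate polynomial. Stage $0$ has $t_0=0$ and $q_0=x^\star(0)$. It omits the first phase and starts from a point close to the center of $g^0$, computed during start-up.

**Proposition 1.** *For suitable $r$ and $\eta$, the trajectory $x(t)$ is continuous, piecewise polynomial and strictly feasible for (1). It satisfies*

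$$
|x(t)-x^\star(t)|\le\rho/4,\qquad f_0(x(t),t)-V(t)\le(C_1+1)\varepsilon .
$$

*The order $r$ and the number of Newton steps per stage are $O(\log(1/(\varepsilon H)))$, with constants depending on $n,p,d_0,m,L,\sigma$. With $c_2=1/(36C_0^2)$,*

$$
t_{j+\nu}-t_j\ge c_2\min\{\nu H,(\nu H)^2\}. \tag{8}
$$

*These conclusions hold up to the end of the last stage that has been supplied with a model.*

*Proof.* See Appendix D. ∎

### D. The sampling theorem

The end point and end time of a stage can be computed as soon as its model is known. The tracker can therefore run the stages ahead of real time and query $q_j$ before it arrives there. This spreads a burst of stages over a longer interval and gives the main result.

**Theorem 1.** *Let $k\ge3$, and fix any budget and range.*

*(i) There are $C,H_0>0$, depending only on $k,m,L,\sigma$, such that the following holds. If the sensor resolves $H\le H_0$, then there is a tracker obeying (3) that, on every program satisfying Assumptions 1–3, is continuous and strictly feasible, with*

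$$
f_0(x(t),t)-V(t)\le CH^k,\qquad|x(t)-x^\star(t)|\le CH^{k/2}\qquad\text{for all }t\ge0.
$$

*After start-up it takes $O(\log(1/H))$ Newton steps per query, with a constant that also depends on $n$ and $p$.*

*(ii) There is $c=c(k)>0$ such that the following holds. If the sensor does not resolve $H\le1$, then for every tracker obeying (3) there is a program satisfying Assumptions 1–3, with $n=3$, $p=4$, $m=\sigma=1$ and $L=50$, on which*

$$
\limsup_{t\to\infty}|x(t)-x^\star(t)|\ge cH^{k/2}.
$$

*If the tracker is feasible, its gap has upper limit at least $c^2H^k/2$. This remains true if queries return derivatives of all orders.*

*Proof.* Part (i) is proved in Appendix E and part (ii) in Section IV-A. ∎

**Corollary 1.** *Let $b_\nu=h\max\{\nu-\beta,0\}$, with $\beta\ge0$ an integer. The resolution is within an absolute factor of*

$$
H_\star=\max\Big\{h,\ \min\big\{\sqrt{h/(\beta+1)},\ \max\{h/R,\ h^{2/3}\}\big\}\Big\}.
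$$

*Hence, for small $h$ and any fixed $m,\sigma\le1$ and $L\ge50$, the optimal worst-case errors over all $n$ and $p$ have the following orders.*

| Sensor | Gap of feasible trackers | Distance |
|---|---|---|
| $\beta=0$, $R\le h^{1/2}$ | $h^{k/2}$ | $h^{k/4}$ |
| $\beta=0$, $h^{1/2}\le R\le h^{1/3}$ | $(h/R)^k$ | $(h/R)^{k/2}$ |
| $\beta=0$, $R\ge h^{1/3}$ | $h^{2k/3}$ | $h^{k/3}$ |
| $\beta\ge1/h$, any $R$ | $h^k$ | $h^{k/2}$ |

*Proof.* Condition (4) requires $H\ge h$, as we see by letting $\nu\to\infty$. Given this, it is implied by $h\le H((\beta+1)H+\min\{R,\sqrt H\})$. Taking $\nu=2\beta+1$ shows that the last inequality is necessary up to a factor $4$. ∎

We next weaken the measurements. A *weak query* at $(q,s)$ returns only the values $f_i(q,s)$, each with an arbitrary error of size at most $\zeta$. The answer arrives at time $s+\tau_d$. Start-up is unchanged.

**Theorem 2.** *Let $k\ge3$ and $R=\infty$, and allow only weak queries.*

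*(i) If the sensor resolves $H\le H_0$, and $\tau_d\le H$ and $\zeta\le H^k$, then the feasibility and error bounds of Theorem 1(i) are attained. Here $C$ and $H_0$ also depend on $n$. The tracker takes $O(H^{-1}\log(1/H))$ Newton steps per unit time, with a constant that also depends on $p$.*

*(ii) If $H\le1$ and any one of the three conditions (4), $\tau_d\le H$, $\zeta\le H^k$ fails, then the lower bounds of Theorem 1(ii) hold for some admissible measurement errors.*

*Proof.* Part (i) is proved in Appendix F and part (ii) in Section IV-A. ∎

Thus, with unlimited range and small parameters, the optimal gap is of order $H_\star^k+\tau_d^k+\zeta$, where $H_\star$ is the resolution.

**Remark 1.** The loss of order is caused by fast motion of the optimizer, and kinks alone do not cause it. If $x^\star$ is $v$-Lipschitz and $\rho=H$, every stage lasts at least $H\min\{1,1/(2v)\}$. Querying $(q_j,t_j)$ then gives a gap $O(h^k)$ with minimum spacing $h$ and range $0$, however often the active set changes.

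**Remark 2.** The error bounds in Theorem 1(i) do not depend on the dimension, but the number of Newton steps does. Section IV-B shows that this dependence cannot be polynomial for methods of this type.

## IV. Worst-case examples

### A. Lower bounds on the error

Let $x=(u,v,y)$, let $\theta,\kappa\in(0,1]$, and consider

$$
\begin{aligned}
\min\quad&\tfrac12\big(u^2+v^2+(y+1)^2\big)\\
\text{s.t.}\quad&u^2-y\pm(\theta u-\sin t)\pm(\kappa v-\varphi(u,t))\le0,
\end{aligned}\tag{9}
$$

with all four choices of signs. Suppose that the derivatives of $\varphi$ of orders $0$ to $k$ are bounded by $1$. Then the constraints are convex in $x$. The point $(0,0,2)$ is feasible, so $|x^\star|\le4$. Assumptions 1–3 hold with $X=\mathcal B(0,5)$, $x^\dagger=x^\star+(0,0,1)$, $m=\sigma=1$ and $L=50$. We call $\varphi\equiv0$ the *base program*.

We need two facts about (9).

**(a)** *Suppose that $\sin t=\theta u_0$ with $|u_0|\le\theta/8$, and that $\partial_u\varphi(u_0,t)=0$ and $|\varphi(u_0,t)|\le\kappa^2/8$. Then $x^\star(t)=(u_0,\varphi(u_0,t)/\kappa,u_0^2)$.*

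All four constraints are active at this point. Put $\Lambda=1+u_0^2$, and give the constraint with signs $(e,e')$ the multiplier $\Lambda(1+e\alpha)(1+e'\alpha')/4$. Stationarity reduces to

$$
u_0+\Lambda(2u_0+\alpha\theta)=0,\qquad v+\Lambda\alpha'\kappa=0.
$$

These equations give $|\alpha|\le3/8$ and $|\alpha'|\le1/8$, so the multipliers are positive.

**(b)** *In the base program, $|\sin t|\ge\theta^2/4$ implies $|u^\star(t)|\ge\theta/4$.*

Here $v^\star=0$, and $u^\star$ minimizes $\frac12u^2+\frac12(1+u^2+|\theta u-\sin t|)^2$. If $\sin t\ge\theta^2/4$ and $u<\theta/4$, the derivative is $u+\Lambda'(2u-\theta)$ for some $\Lambda'\ge1$, which is negative. The other sign is symmetric.

*The perturbations.* Let $w=H/2000$, and suppose that $\theta\ge16H$ or $\theta=1$. For each integer $l\ge1$, consider the $K=\lfloor\theta/(16w)\rfloor$ disjoint boxes

$$
|u-u_i|<w,\quad|t-t_{il}|<w,\qquad u_i=(2i-1)w,\quad t_{il}=2\pi l+\arcsin(\theta u_i),
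$$

for $1\le i\le K$. They lie in the region $0<u<\theta/8$, $-w<t-2\pi l<\theta^2/4+w$.

Fix a smooth $\psi:\mathbb R^2\to[0,1]$ with compact support in $(-1,1)^2$ and $\psi(0)=1$. A *bump* on a box is the function

$$
c_kw^k\,\psi\big((u-u_i)/w,\ (t-t_{il})/w\big).
$$

The constant $c_k\le1$ is chosen so that all derivatives up to order $k$ are bounded by $1$. Set $\kappa^2=8c_kw^k$. By (a), $v^\star(t_{il})$ equals $\kappa/8$ if the box carries a bump, and $0$ if $\varphi$ vanishes on the box.

*Proof of Theorem 1(ii).* Run the tracker on the base program. Suppose that, for infinitely many $l$, some box of period $l$ contains no query. Put a bump on one such box for each of these $l$. Every answer is unchanged, so the tracker follows the same trajectory on both programs. On at least one of them, its error is at least $\kappa/16=cH^{k/2}$ at arbitrarily late times. It remains to choose $\theta$ so that such boxes exist.

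Since (4) fails, there is $\nu$ with $b_\nu>\nu H\theta_0$, where

$$
\theta_0=\min\{1,\ \nu H+\min\{R,\sqrt H\}\}\ge H.
$$

By (3), an interval of length $\Delta$ contains at most

$$
\nu(1+\Delta/b_\nu)\le\nu+\Delta/(H\theta_0) \tag{10}
$$

queries. Choose $\theta=\min\{1,16\theta_0\}$.

Suppose first that $\theta=1$. The long-run query rate is at most $16/H$. Hence infinitely many intervals $[2\pi l-\pi,2\pi l+\pi)$ contain at most $101/H$ queries. Since $K\ge125/H-1>101/H$, each of them has a box without a query.

Now let $\theta<1$. Then $\nu\le\theta_0/H$, so by (10) an interval of length $\theta^2$ contains at most $257\theta_0/H$ queries. On the other hand, $K\ge1999\theta_0/H$. It suffices to show that, for large $l$, the queries that hit a box of period $l$ lie in one interval of length $\theta^2$.

- If $R\ge\sqrt H$, then $\theta^2\ge256H$. The boxes themselves span a time of at most $\theta^2/4+2w\le\theta^2$.
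- If $R<\sqrt H$, then $R\le\theta/16$. We may assume that the error on the base program is eventually below $\theta/16$, since otherwise its upper limit is at least $H\ge H^{k/2}$. A late query with $0<u<\theta/8$ then forces $|u^\star|<\theta/4$. By (b), a query that hits a box of period $l$ has $|\sin t|<\theta^2/4$, and hence $|t-2\pi l|<\theta^2/2$.

This proves the bound on the distance. The bound on the gap follows from (2). ∎

*Proof of Theorem 2(ii).* If (4) fails, the preceding proof applies. In the other two cases take $\theta=1$ and use only the first box of each period.

If $\zeta>H^k$, the exact values of the base program are admissible answers for the program with bumps on all these boxes. We conclude as before.

If $\tau_d>H$, the position $x(t_{1l})$ does not depend on whether the box of period $l$ carries a bump. Choose successively for $l=1,2,\dots$ the alternative that gives an error of at least $\kappa/16$ at time $t_{1l}$. ∎

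### B. Dependence on the dimension

The next example uses the folding construction of [17]. Exponentially long solution paths of quadratic programs were exhibited in [18]. What matters here is that the constants in Assumptions 1–3 remain polynomial in $n$.

**Proposition 2.** *For each $n$ there is a quadratic program satisfying Assumptions 1–3, with $p=2n$, $m=1$, $\sigma=n^{-3/2}$ and $L=O(n)$, that has the following property. Any continuous trajectory at distance less than $2^{-n}$ from $x^\star$ on $[3\pi/2,5\pi/2]$, made of polynomial pieces of degree at most $r\ge1$, has at least $2^n/r$ pieces there.*

*Proof.* Put $x_0=\sin t$, and minimize

$$
\sum_{j=1}^n\big(\tfrac12x_j^2+(n-j+1)2^{-j}x_j\big)\quad\text{s.t.}\quad x_j\ge\pm x_{j-1}-2^{-j}.
$$

The point defined by $x_j=|x_{j-1}|-2^{-j}$ satisfies the optimality conditions, with multiplier $(n-j+1)|x_{j-1}|$ on an active constraint of the $j$th pair. Adding $jn^{-3/2}$ to $x_j$ gives the Slater point, and we may take $X=\mathcal B(0,2)$.

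On the given interval, $x_n^\star$ sweeps $[-2^{-n},2^{-n}]$ exactly $2^n$ times. The last coordinate of the trajectory must change sign in each sweep. One polynomial piece accounts for at most $r$ of these changes. ∎

By (2), a feasible trajectory with gap at most $\varepsilon=4^{-n}/4$ meets the hypothesis. So the product of the degree and the number of pieces per unit time has no bound of the form $\mathrm{poly}(n)\,\varepsilon^{-\gamma}$ with $\gamma<1/2$. In fixed dimension, our method makes this product $O(\varepsilon^{-1/k}\log^2(1/\varepsilon))$.

## V. Conclusions

For uniformly smooth, strongly convex programs with a uniform Slater margin, one number computed from the sampling budget and the sensing range determines the order of the best deterministic tracking error. A sampled prediction-correction interior point method attains that order and stays strictly feasible between measurements. The analysis assumes exact arithmetic, a free start-up and unrestricted speed. The corresponding laws for bounded actuation and for random measurement noise are not addressed here.

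## Appendix

### A. Proof of Lemma 1

For each $s$ choose optimal multipliers $\lambda^\star(s)$, and put

$$
\mathcal L_s(x,t)=f_0(x,t)+\sum_i\lambda_i^\star(s)f_i(x,t).
$$

The function $\mathcal L_s(\cdot,s)$ is $m$-strongly convex, with minimum $V(s)$ at $x^\star(s)$. Evaluating it at $x^\dagger(s)$ gives $\sum_i\lambda_i^\star(s)\le L/\sigma$. Hence the first two derivatives of $\mathcal L_s$ are bounded by $K=L(1+L/\sigma)$ on $X\times[0,\infty)$.

Let $\gamma(s)=\partial_t\mathcal L_s(x^\star(s),s)$, so that $|\gamma|\le K$. For any $s,t$, write $\tau=t-s$ and $d=|x^\star(t)-x^\star(s)|$. Feasibility of $x^\star(t)$ and Taylor's formula in time give

$$
\begin{aligned}
V(t)\ge\mathcal L_s(x^\star(t),t)&\ge V(s)+\tfrac m2d^2+\gamma(s)\tau-Kd|\tau|-\tfrac K2\tau^2\\
&\ge V(s)+\tfrac m4d^2+\gamma(s)\tau-K'\tau^2,
\end{aligned}
$$

where $K'=K^2/m+K/2$. Exchange $s$ and $t$ and add the two inequalities. For $\tau>0$ this yields

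$$
\frac m2\,\frac{d^2}{\tau}\le\gamma(t)-\gamma(s)+2K'\tau .
$$

Apply this to the pieces of any partition of an interval of length $\Delta$. The terms in $\gamma$ telescope, so

$$
\sum_l d_l^2/\tau_l\le\frac4m(K+K'\Delta).
$$

By the Cauchy–Schwarz inequality, $\sum_ld_l\le(4\Delta(K+K'\Delta)/m)^{1/2}$, which proves the lemma. ∎

### B. Proof of Lemma 2

We suppress $t$. For $0\le\alpha\le\rho$, the point $y_\alpha=x^\star+\alpha(x^\dagger-x^\star)$ lies in the ball and satisfies

$$
g_0(y_\alpha)\le V+L\alpha+\varepsilon,\qquad g_i(y_\alpha)\le\varepsilon-\alpha\sigma\quad(i\ge1).
$$

Since $\varepsilon\le\sigma\rho/2$, the point $y_\rho$ is in the domain of $\Phi$. So the strongly convex function $\Phi$ has a unique minimizer $\xi$ in the ball.

The convex function $g_0+\sum_i\lambda_ig_i$ has the same gradient as $\Phi$ at $\xi$. It is therefore also minimized over the ball at $\xi$, which gives

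$$
g_0(\xi)-\varepsilon\le V+L\alpha+\varepsilon+(\varepsilon-\alpha\sigma)\sum_i\lambda_i .
$$

Taking $\alpha=\varepsilon/\sigma$ gives $f_0(\xi)\le g_0(\xi)\le V+C_1\varepsilon$. The point $\xi$ is feasible for (1), so (2) gives $|\xi-x^\star|\le\rho/8$. Taking $\alpha=\rho$ and using $g_0(\xi)\ge V$ gives

$$
\frac{\sigma\rho}2\sum_i\lambda_i\le L\rho+2\varepsilon\le(L+\sigma)\rho. \qquad∎
$$

### C. Proof of Lemma 3

All implied constants depend only on $N$ and $d$.

*Step 1: continuation to complex discs.* By the implicit function theorem, $z$ is real analytic. The curve $(t,z(t),1/\det G_z(z(t),t))$ lies in the algebraic set

$$
\{(t,z,v)\in\mathbb C^{N+2}:\ G=0,\ v\det G_z=1\}.
$$

This set has dimension one at each of its points. We use two standard facts [19]. The degree of an algebraic set, summed over its irreducible components, is at most the product of the degrees of its defining equations. The closure of a linear projection has no larger degree.

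It follows that each of the functions $\phi=z_1,\dots,z_N,1/\det G_z$ satisfies a nontrivial polynomial equation in $(t,\phi)$ of degree at most some $K=K(N,d)$. By analyticity, we may take this equation to be irreducible. Write it as

$$
\sum_la_l(t)\phi^l=0. \tag{11}
$$

Discard the functions that vanish identically. For the others, $a_0\not\equiv0$.

Let $E\subset\mathbb C$ consist of the zeros of all the nonzero coefficients $a_l$ and of the discriminants of the equations (11). Then $|E|=O(1)$. Put $\varrho(t)=\min\{1,\operatorname{dist}(t,E)\}$.

Let $t_0\in[0,b]$ with $\varrho(t_0)>0$. On the disc $|t-t_0|<\varrho(t_0)$, the roots of (11) are finite, simple and nonzero. Each $\phi$ therefore continues holomorphically to this disc without zeros, and the identities $G=0$ and $v\det G_z=1$ persist.

On the concentric disc of half the radius, factoring $a_l$ shows that $\big|\log|a_l(t)/a_l(t_0)|\big|\le K$. The two largest terms in (11) have moduli within a factor $K$ of each other. Thus, for each such $t$, there are $l\ne l'$ with

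$$
\big|(l-l')\log|\phi(t)|+\log|a_l(t_0)/a_{l'}(t_0)|\big|\le3K.
$$

So $\log|\phi|$ takes its values in a union of at most $K^2$ intervals of length at most $6K$. Its range is connected, and hence $|\phi(t)|\le e^{6K^3}|\phi(t_0)|$.

By Cramer's rule, $|z|$ and $|G_z^{-1}|$ are bounded on all these half discs by some $B_1=B^{O(1)}\ge B$. Choose $\Gamma=B^{O(1)}\ge B_1$ that bounds the first two derivatives of $G$ on the complex set $\{|y|\le B_1+1,\ |t|\le2\}$. Choose $a\ge3$ so that $\eta\le\Gamma^{-4}/100$, and put $\kappa=1/(4\Gamma^2)$.

*Step 2: accepted steps stay close.* Suppose that $|\bar z|\le B_1$, $|t|\le2$, and $J=G_z(\bar z,t)$ satisfies $|J^{-1}|\le2\Gamma$. For any $e$, the map

$$
y\mapsto y-J^{-1}(G(y,t)-e) \tag{12}
$$

is $\frac12$-Lipschitz on $|y-\bar z|\le\kappa$. Taking $\bar z=z(t)$ with $t\in[0,b]$, we see that $G_z$ is invertible on this ball and that

$$
|y-z(t)|\le2B|G(y,t)|\qquad\text{whenever }|y-z(t)|\le\kappa. \tag{13}
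$$

Since $\mathcal R(0)=0$, an accepted step from a close point satisfies

$$
|G(\hat y(\alpha),t_0+\alpha\tau)|\le(1-\alpha)\eta+\alpha\eta=\eta\qquad(0\le\alpha\le1).
$$

As $2B\eta<\kappa$, continuity and (13) show that the output stays close while $t\le b$.

*Step 3: acceptance.* We claim that a trial from a close point is accepted if $\tau\le\max\{\varrho(t_0)/4,\eta\}$.

For complex $|\alpha|\le2$, put $t=t_0+\alpha\tau$ and $e=(1-\alpha)G(y_0,t_0)$. Let $\bar z=z(t)$ if $\tau\le\varrho(t_0)/4$, and let $\bar z=z(t_0)$ otherwise. In both cases

$$
|G_z(\bar z,t)^{-1}|\le2\Gamma,\qquad|G(\bar z,t)-e|\le5\Gamma\eta\le\kappa/(4\Gamma).
$$

Thus (12) maps the ball $|y-\bar z|\le\kappa$ into itself. Its fixed point $y(\alpha)$ is holomorphic in $\alpha$ and bounded by $B_1+\kappa$. By uniqueness $y(0)=y_0$, so $y(\alpha)$ is the solution of (7).

Cauchy's estimates give, for $|\alpha|\le3/2$,

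$$
|\hat y(\alpha)-y(\alpha)|\le6\Gamma(3/4)^r\le6\Gamma\eta^2 .
$$

Hence $|\mathcal R(\alpha)|\le6\Gamma^2\eta^2$ there. By Cauchy's estimates again, the norms of the coefficients of $\mathcal R$ sum to at most $18\Gamma^2\eta^2\le\eta$. This proves the claim, and it bounds the number of trials by $O(\log B)$.

*Step 4: counting.* The function $\varpi=\max\{\varrho,\eta\}$ is $1$-Lipschitz. Every step that does not reach $T$ has length at least $\varpi(t_0)/8$. It therefore contributes at least $1/9$ to

$$
\int_0^1\frac{dt}{\varpi(t)}\le1+\sum_{e\in E}\int_0^1\frac{dt}{\max\{|t-\operatorname{Re}e|,\eta\}}\le1+2|E|\big(1+\log(1/\eta)\big).
$$

The right side is $O(\log B)$. ∎

### D. Proof of Proposition 1

We first check the hypotheses of Lemma 3. Consider a time interval within one phase on which the current model is an $\varepsilon$-model on $\mathcal B(x^\star(t),\rho)$. Measure $x$ from $q_j$ and $t$ from the start of the phase.

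The polynomials $g_i^j$ have bounded degree and are bounded on $Q_j$, so their coefficients are $H^{-O(1)}$. The coefficients of $G$ are then $(\varepsilon H)^{-O(1)}$, also during the first phase. At the center,

$$
G_z=\begin{pmatrix}W&A^\top\\ \operatorname{diag}(\lambda)A&\operatorname{diag}(g_1,\dots,g_p)\end{pmatrix},\qquad W=\nabla^2g_0+\sum_i\lambda_i\nabla^2g_i\succeq mI,
$$

where $A$ has rows $\nabla g_i^\top$. Lemma 2 gives $|g_i|\ge\mu/C_1$. The Schur complement $W+A^\top\operatorname{diag}(\lambda_i/|g_i|)A$ is at least $mI$. Hence $|G_z^{-1}|\le(\varepsilon H)^{-O(1)}$.

The branch of zeros of $G$ through a center consists, at nearby times, of interior critical points of the convex function $\Phi$. These are centers, so $z(t)$ is continuous.

Lemma 3 therefore applies with one value $B=(\varepsilon H)^{-O(1)}$ for all phases. Take $B$ so large that

$$
2B\eta\le\rho/8,\qquad2LB\eta<\mu/C_1.
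$$

A close point then satisfies $f_i(x,t)\le-\mu/C_1+2LB\eta<0$ for $i\ge1$. By Lemma 2, it also satisfies the two error bounds of the proposition.

We now argue by induction on the stages. Suppose that the output is close at $t_j$, so that $|x^\star(t_j)-q_j|\le\rho/4$.

During the first phase, Lemma 1 shows that $x^\star$ moves by at most $2C_0\sqrt\delta\le\rho/4$. Also $|q_j-q_{j-1}|\le\rho$ and $t\le t_{j-1}+2H$. Hence $\mathcal B(x^\star(t),\rho)\times\{t\}$ lies in both $Q_{j-1}$ and $Q_j$, and the combined model is valid there. The output stays close and within $3\rho/4$ of $q_j$, so the stage cannot end in this phase. The map $G$ is continuous at both ends of the phase, so closeness carries over.

For the second phase, let $b\le t_j+H$ be maximal such that $|x^\star-q_j|\le2\rho$ on $[t_j,b]$. The model $g^j$ is valid on $\mathcal B(x^\star(t),\rho)$ up to time $b$, so the output stays close until then. If $b<t_j+H$, then $|x(b)-q_j|\ge7\rho/4$, and the stage has already ended. This completes the induction and gives the bound on Newton steps.

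Finally, each stage either lasts $H$ or sees $x^\star$ move by at least $\rho/2\ge H/2$. With $\Delta=t_{j+\nu}-t_j$, Lemma 1 gives

$$
\nu H\le\Delta+2\ell(t_j,t_{j+\nu})\le6C_0\max\{\Delta,\sqrt\Delta\}.
$$

This implies (8). In particular $t_j\to\infty$. ∎

### E. Proof of Theorem 1(i)

We construct a tracker with gap $O(H^k)$ that respects the range and satisfies $s_{j+\nu}-s_j\ge c_3T_H(\nu)$, where $c_3\in(0,1]$ depends only on $C_0$. Running it with $H/c_3$ in place of $H$ then meets the budget, because $c_3T_{H/c_3}\ge T_H\ge b_\nu$.

*Models.* Take $\rho=H$. Suppose that $q_j$ is queried at a time $s_j\in[t_j-H,t_j]$. Every point of $Q_j$ is within $5H$ of $(q_j,s_j)$. The Taylor polynomials of degree $k-1$ at that point therefore satisfy the hypotheses of (5) with $\omega=L(5H)^k$. This gives an $\varepsilon$-model with $\varepsilon=15L(5H)^k$. Since $k\ge3$, we have $\varepsilon\le c_1H^2$ for small $H$. Proposition 1 and (2) then give the error bounds and the count of Newton steps.

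*Schedule.* Put $\gamma=\min\{R,\sqrt H\}/(4C_0)$ if $R\ge H$, and $\gamma=0$ otherwise. Stages with $t_j\le\gamma^2$ use the start-up data, with $s_j=0$. For later stages set

$$
s_j=\max\{t_j-\gamma^2,\ s_{j-1}+c_2\gamma H\},
$$

omitting the second term for the first of them. The schedule is causal, because $t_j$ and $q_j$ are computed from $g^0,\dots,g^{j-1}$.

We show by induction that $s_j\le t_j$. Unwinding the recursion gives $s_j=t_i-\gamma^2+c_2\gamma u$ for some $i\le j$, where $u=(j-i)H$. Considering $u\le\gamma$ and $u>\gamma$ separately, and using (8) for the earlier stages, we get

$$
c_2\gamma u\le\gamma^2+c_2\min\{u,u^2\}\le\gamma^2+t_j-t_i .
$$

Thus $s_j\in[t_j-\gamma^2,t_j]\subset[t_j-H,t_j]$, as required.

*Range.* If $\gamma=0$, then $q_j=x(s_j)$. Otherwise, Proposition 1 and Lemma 1 give

$$
|q_j-x(s_j)|\le H/2+2C_0\gamma\le R.
$$

*Budget.* For queries made after start-up, let $u=\nu H$ and $S=s_{j+\nu}-s_j$. The recursion and (8) give

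$$
S\ge c_2\gamma u,\qquad S\ge c_2\min\{u,u^2\}-\gamma^2 .
$$

If $\gamma^2\le\frac{c_2}2\min\{u,u^2\}$, then $S\ge\frac{c_2}4u(\min\{1,u\}+\gamma)$. Otherwise $\min\{1,u\}\le\gamma\sqrt{2/c_2}$, and the first inequality gives the same bound with a smaller constant. Since $\min\{R,\sqrt H\}\le u+4C_0\gamma$, we conclude that $S\ge c_3T_H(\nu)$. ∎

### F. Proof of Theorem 2(i)

Constants may now depend on $n$. As in Appendix E, it suffices to achieve $s_{j+\nu}-s_j\ge cT_H(\nu)$.

A stable model needs values spread over a time of order $H$. We must therefore know where to measure before the fine model exists, and we obtain this information from coarser trackers.

Run three copies $x^1,x^2,x^3$ of the method of Section III-C, with the same $H$ and with

$$
\rho_1=H^{0.49},\qquad\rho_2=H^{0.7},\qquad\rho_3=H,\qquad\varepsilon_a=C\rho_a^k .
$$

The actual output is $x^3$. As long as copy $a$ is supplied with models, its error is $O(\rho_a^{3/2})$, by (2) and $k\ge3$. For $a=1,2$ and small $H$, this is at most $\rho_{a+1}/4$.

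Let $W_l=[lH,(l+1)H]$. Stages that begin before time $6kH$ use Taylor models from the start-up data. For $l\ge6k$ we proceed as follows.

*Anchors.* We define finite sets $S_l^a$ of points. Let

$$
S_l^1=\{x^3((l-6k)H)\}.
$$

For $a=1,2$, start $S_l^{a+1}$ with $x^a(lH)$. Add a new point each time $x^a$ reaches distance $\rho_{a+1}$ from the last one during $W_l$.

Every point of $S_l^a$ is within $\rho_a/4$ of the optimal trajectory. Every point of $x^\star(W_l)$ is within $5\rho_a/4$ of $S_l^a$; for $a=1$ this follows from Lemma 1, since $\sqrt H=o(\rho_1)$. Between consecutive anchors, $x^\star$ moves by at least $H/2$. Hence

$$
|S_l^a|\le1+2\ell(lH,(l+1)H)/H. \tag{14}
$$

*Models.* For each $q\in S_l^a$, take a regular grid of $k^n$ points in a cube inscribed in $\mathcal B(q,\rho_a)$. Query each grid point once in each of the windows

$$
W_{l-2k(4-a)+2i},\qquad i=0,\dots,k-1. \tag{15}
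$$

Interpolate in time at each grid point. Then interpolate in space, with degree $k-1$ in each coordinate. This operation reproduces polynomials of total degree $k-1$.

The time nodes at each grid point are at least $H$ apart and within $O(H)$ of $W_l$. In the variables $(x-q)/\rho_a$ and $(t-lH)/H$, interpolation is therefore a uniformly bounded linear map from the data to $C^2$ functions on

$$
Q=\mathcal B(q,5\rho_a)\times[lH,(l+3)H].
$$

The Taylor remainder of $f_i$ about $(q,lH)$ is $O(\rho_a^k)$ at the nodes and on $Q$, and its Hessian in $x$ is $O(\rho_a^{k-2})$ on $Q$. The measurement errors are at most $H^k\le\rho_a^k$. So the interpolants satisfy the hypotheses of (5) with $\omega=O(\rho_a^k)$, and they yield an $\varepsilon_a$-model on $Q$.

A stage of copy $a$ that begins in $[lH,(l+1)H)$ starts within $3\rho_a/2$ of some anchor in $S_l^a$. Its set $Q_j$ is contained in the corresponding set $Q$, and we supply it with that model.

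*Causality.* The set $S_l^1$ is known at time $(l-6k)H$, when its first window (15) opens. Since $\tau_d\le H$, all answers for $S_l^a$ arrive by time $(l-2k(3-a))H$. At that time copy $a$ can be computed through $W_l$. For $a=1,2$, this determines $S_l^{a+1}$ just as its first window opens. For $a=3$, it determines the output at the start of $W_l$. The whole construction is thus valid by induction on time.

*Budget.* All queries assigned to a window are known when it opens. Divide the window into that many equal parts and query at their midpoints.

By (14) and Lemma 1, each window has $O(H^{-1/2})$ queries. Consecutive queries are therefore at least $cH^{3/2}$ apart. With $u=\nu H$ and $S=s_{j+\nu}-s_j$, this gives $S\ge cu\sqrt H$.

Summing (14) over the windows involved also gives

$$
u\le C'\big(S+H+\sqrt{S+H}\big).
$$

When $u$ exceeds a sufficiently large constant times $\sqrt H$, this implies $S\ge c\min\{u,u^2\}$. For smaller $u$, the previous bound suffices. In both cases $S\ge cT_H(\nu)$, after decreasing $c$.

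Finally, by (8), each copy has $O(1/H)$ stages per unit time. Proposition 1 gives the error bounds and the count of Newton steps. ∎
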